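# How much wait time can a triage algorithm save without harm? An exact threshold for M/M/N reading queues

Claude

*Autonomous unpublished manuscript*

## Abstract

Computer-aided triage and notification (CADt) devices move flagged patient images to the front of a reading queue. They are evaluated by the mean waiting time saved for diseased patients, which hides the delay to those they miss. We call a workflow *safe* if, for every deadline, a diseased image is no more likely to miss it than under first-in, first-out reading.

Consider a non-preemptive M/M/$N$ queue whose reading times do not depend on disease. A binary device flags a fraction $q$ of all images and a fraction $s$ of diseased images, with $0<q<s<1$. We prove, at every stable load, that strict priority is unsafe, and that backdating flagged images by a time $b$ is safe if and only if $(N\mu-\lambda)b\le\beta_*$. Here $\beta_*$ is the positive root of $se^{-(1-q)\beta}+(1-s)e^{q\beta}=1$.

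When the traffic intensity $\rho$ exceeds $q$, the largest such head start is optimal among all safe policies, up to an explicit fraction $O((1-\rho)^2)$ of the strict-priority saving. As $\rho\to1$, the share of that saving which safety costs tends to $e^{-(1-q)\beta_*}$. The same limit holds for one radiologist with general light-tailed, disease-dependent reading times, with $q$ the flagged share of the workload. Finally, for preemptive reading at a common exponential rate, a log-likelihood-ratio head start is safe under arbitrary arrivals, staffing and emergent interruptions.

## 1 Introduction

Artificial intelligence (AI) is now used to reorder radiology reading lists so that time-critical findings are seen sooner. Thompson et al. (2023) used queueing theory to measure the benefit by $\delta W_D$, the change in the mean waiting time of diseased images, and converted it linearly into stroke outcomes. Mastrianni et al. (2025) extended the calculation to several devices and diseases, and found that conditions which no device targets can be substantially delayed.

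A mean determines the clinical outcome only when harm is linear in delay. If treatment must begin within a time window, the whole distribution matters, and a false negative waits longer with the device than without it. Baltruschat et al. (2021) observed very long waits of this kind in simulation and added a cap on the waiting time. This raises two questions. Can an imperfect device be used so that diseased patients, as a group, are no worse off for *any* increasing relation between delay and harm? If so, how much mean time can still be saved?

We answer both using a small change to the workflow. Without a CADt device, images are read first-in, first-out (FIFO). With one, flagged images usually receive strict priority. Between these lies a *head start*: a flagged image is treated as if it had arrived $b$ time units earlier. Our results are as follows.

- For the M/M/$N$ queue and a binary device, Theorem 1 identifies exactly which head starts are safe.
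- In the same model, Theorem 2 bounds the saving of *every* safe policy. The largest safe head start is optimal in heavy traffic, with an explicit error whenever $\rho>q$.
- Theorem 3 gives the same heavy-traffic answer for one radiologist with general light-tailed reading times.
- Theorem 4 gives a head start that is safe without knowledge of arrivals or staffing, for preemptive reading at a common exponential rate.

Earlier work on scheduling with misclassified customers optimizes a specified cost (Argon and Ziya 2009; Cho, Henderson, and Shmoys 2022; Lee, Namkoong, and Zeng 2024). The head start itself is not new. It is the due-date rule of Jackson (1961), whose mean waits were studied by Goldberg (1977). It is also the Boost policy of Yu and Scully (2024), who showed that logarithmic head starts optimize the asymptotic response-time tail.

The closest work on guarantees at all deadlines is the Nudge policy of Grosof et al. (2021). It stochastically improves on FIFO by occasionally letting a short job pass a long one. Van Houdt (2022) studied versions with two job types and found numerically that an asymptotic improvement need not be a stochastic one. Those gains come from differences in job size. Here sizes may be identically distributed, and the group to be protected is hidden in both classes. To our knowledge, neither an exact safety threshold nor the best mean saving under such a constraint was known.

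The results apply equally to any other queue in which a classifier tries to speed up a hidden group of customers.

## 2 Parameters

- $\lambda$ is the arrival rate of images and $\pi\in(0,1)$ is the disease prevalence. Each image has a disease status, a device output $X$ and a reading time $S$. These triples are i.i.d. and independent of the arrivals.

- A **binary device** has $X\in\{+,-\}$. We write $s=\mathrm{Se}$ for its sensitivity and $q=\pi\,\mathrm{Se}+(1-\pi)(1-\mathrm{Sp})$ for the flagged fraction, where $\mathrm{Sp}$ is the specificity. We assume $0<q<s<1$, so the device is better than chance and misses some cases. Devices are binary unless stated otherwise.

- Define
$$\varphi(\beta)=se^{-(1-q)\beta}+(1-s)e^{q\beta},\qquad \Lambda=\frac{s(1-q)}{q(1-s)}>1 .$$
The function $\varphi$ is strictly convex, equals $1$ at $0$, is smallest at $\log\Lambda$, and tends to infinity. So $\varphi=1$ has a unique positive root $\beta_*$, and $\beta_*>\log\Lambda$. Put
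$$z_*=e^{-(1-q)\beta_*}.$$

- A **multi-level device** has finitely many outputs. Its likelihood ratio $L(x)=P(X=x\mid\text{diseased})/P(X=x)$ is assumed positive.

- A **policy** never leaves a radiologist idle while an image waits. It may use arrival times, outputs, past events and independent randomization. It cannot see the status or reading time of an unread image.

- A **head-start policy** ranks images by the adjusted time (arrival time) $-\,b(X)$, smallest first. For a binary device, $b(+)=b$ and $b(-)=0$. FIFO is $b=0$ and strict priority is $b=\infty$.

- $W_0$ is the wait under FIFO. Under the policy being evaluated, $W_+$, $W_-$ and $W_D$ are the waits of flagged, unflagged and diseased images. An image's wait is independent of its own status given its output, so
$$P(W_D>t)=sP(W_+>t)+(1-s)P(W_->t).\tag{1}$$

Section 3 describes three workflow models and their waiting-time distributions. Section 4 defines safety and its price. Section 5 states and proves the theorems. The longer calculations are in the Appendix.

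## 3 Radiologist workflow models

We consider three models:

- Model 1: $N$ radiologists with a common exponential reading rate.
- Model 2: one radiologist with general, disease-dependent reading times.
- Model 3: arbitrary arrivals, staffing and emergent interruptions.

In Models 1 and 2, arrivals are Poisson, there are no emergent images, and policies are evaluated in a stationary regime.

### 3.1 Model 1: the M/M/N queue

Reading times are exponential with rate $\mu$ and independent of status and output. A radiologist finishes the image in hand, and $W$ is the time until an image is opened. Put
$$\nu=N\mu,\qquad \rho=\lambda/\nu<1,\qquad \theta=\nu-\lambda .$$

#### Model 1 in without-CADt scenario

Let $P_w$ be the Erlang probability that an arrival must wait. Then $P(W_0>t)=P_we^{-\theta t}$.

While the waiting list is non-empty, images are opened at rate $\nu$. Each non-empty period is therefore a busy period of the following *slot model*. Images arrive at rate $\lambda$, slots form an independent Poisson process of rate $\nu$, and each slot removes one image if there is any. If $T$ is the time an image spends in the slot model, then under any head-start policy
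$$P(W>t\mid X)=P_w\,P(T>t\mid X).$$

The slot model with $\nu=\mu$ is also the preemptive one-radiologist Model A of Thompson et al. (2023). All results for Model 1 hold there too, with $P_w=1$ and $W$ the time until reading is completed.

#### Model 1 in with-CADt scenario

Consider a walk that jumps up by one at rate $\lambda$ and down by one at rate $q\nu$. For $r>0$, start it at $K-1$, where $K$ is Poisson with mean $\lambda r$. Let $\tau_r$ be the first time it is at $-1$, and set $\tau_r=0$ for $r\le0$.

The time $\tau_r$ is stochastically increasing in $r$ and tends to infinity in probability as $r\to\infty$. If $\rho>q$, the gambler's ruin formula gives
$$P(\tau_r<\infty)=E(q/\rho)^K=e^{-(\lambda-q\nu)r},\qquad r\ge0.\tag{2}$$

**Lemma 1.** *Under a head start $b\in[0,\infty]$, for all $t\ge0$,*
$$\frac{P(W_+>t)}{P(W_0>t)}=1-\int_0^b(1-q)\theta e^{-(1-q)\theta u}P(\tau_t>u)\,du,\tag{3}$$
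$$\frac{P(W_->t)}{P(W_0>t)}=1+\int_0^b q\theta e^{q\theta u}P(\tau_{t-u}>u)\,du.\tag{4}$$
*Moreover,*
$$EW_0-EW_+=P_w(1-q)\rho\int_0^b h(u)\,du,\qquad \int_0^\infty h(u)\,du=\frac1{\theta(1-q\rho)},\tag{5}$$
*where $h$ does not depend on $b$ and $0<h(u)\le e^{-(1-q)\theta u}$. If $\rho>q$, then also $h(u)\ge\frac{\rho-q}{\rho(1-q)}e^{-(1-q)\theta u}$.*

The proof is in Appendix A.1. The next lemma is a form of the classical optimality of due-date scheduling (see Moyal 2007).

**Lemma 2.** *In Model 1, $EW$ is the same for all policies. For finite head starts $b(x)$ and $u\ge\max_x b(x)$, the head-start policy minimizes $E(W+b(X)-u)^+$ over all policies.*

*Proof.* The joint law of arrivals, outputs and opening times does not depend on the policy. We may therefore compare policies on the same realization. The list length is then the same, and Little's law gives the first claim.

Fix a time $v$ and consider the images with adjusted time less than $v-u$. The head-start policy opens one of them at every opening time at which one is waiting. By induction from the last time the list was empty, it leaves the fewest of them waiting at $v$. By Little's law, the mean number left waiting is $\lambda E(W+b(X)-u)^+$. ∎

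### 3.2 Model 2: general reading times

There is one radiologist, who finishes the image in hand, and $W$ is the time until an image is opened. The reading time $S>0$ may depend on status and output, and has a finite exponential moment. We fix the joint law and let $\rho=\lambda ES\uparrow1$.

In this model **$q$ denotes the flagged share of the workload**,
$$q=E[S;X=+]/ES,$$
and $\varphi,\Lambda,\beta_*,z_*$ are defined with this $q$. We again assume $0<q<s<1$. The inequality $q<s$ holds for every better-than-chance device if $S$ is independent of $X$ given the status.

For $\rho$ near $1$, let $\theta>0$ solve $\lambda(Ee^{\theta S}-1)=\theta$. Then $\theta\to0$, and
$$q_\theta:=\lambda E[e^{\theta S}-1;X=+]/\theta\to q .$$

#### Model 2 in without-CADt scenario

**Lemma 3.** *There is a constant $C$ such that, for $\rho$ near $1$ and all $t\ge0$,*
$$(1-C\theta)e^{-\theta t}\le P(W_0>t)\le e^{-\theta t},\qquad P(0<W_0\le t)\le(1-\rho)(e^{t/ES}-1).$$

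#### Model 2 in with-CADt scenario

**Lemma 4.** *Fix $\beta>0$ and use the head start $\beta/\theta$. There are constants $C,a>0$ such that, for $\rho$ near $1$ and all $t\ge0$,*
$$P(W_->t)\le e^{-\theta t+q_\theta\beta},\qquad P(W_+>t)\le e^{-\theta t-(1-q_\theta)\beta}+Ce^{-at}.$$
*For each $t_0>0$ there is $c>0$ such that $P(0<W_+\le t)\ge ct$ for $0\le t\le t_0$ and $\rho$ near $1$.*

Both lemmas are proved in Appendix A.2.

### 3.3 Model 3: an arbitrary clinic

Finitely many images arrive at arbitrary distinct times in $[0,H]$. At time $v$, an arbitrary number $N(v)$ of radiologists are on duty and not occupied by emergent cases. They read the $N(v)$ highest-ranked images present, with preemptive resume.

Reading times are exponential with rate $\mu$ and independent of status and output. The device may be multi-level, and $W$ is the time until reading is completed. Random arrivals and staffing are covered by conditioning, provided they are independent of the images' statuses, outputs and reading times. This includes the workflows of Models A, B and C of Thompson et al. (2023), with any number of radiologists.

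#### Model 3 in without-CADt scenario

We also consider a *loaded version*, in which $N(v)\le1$ and some traffic is guaranteed. In addition to the arbitrary arrivals, there is a Poisson stream of rate $\lambda_0<\mu$ on $[0,H]$. With $\rho_0=\lambda_0/\mu$, an independent initial backlog has size $n$ with probability $(1-\rho_0)\rho_0^n$. The backlog is read first and is not counted in the evaluation.

**Lemma 5.** *In the loaded version, the law $\omega$ of the number of images present just before any given time in $(0,H]$ satisfies $\omega(n+1)\ge\rho_0\,\omega(n)$ for all $n\ge0$.*

The proof is in Appendix A.3.

#### Model 3 in with-CADt scenario

Give each rank $k$ an independent Poisson clock of rate $\mu\mathbf 1\{k\le N(v)\}$. When it rings, the $k$th-ranked image present, if any, is completed. This constructs the system for all orderings of the images at once. The number of images present is the same for every ordering, so Lemma 5 applies to all of them.

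## 4 Safety evaluation metric

In Models 1 and 2, define the relative risk of missing a deadline $t$ by
$$R(t)=\frac{P(W_D>t)}{P(W_0>t)} .$$
A policy is **safe** if $R(t)\le1$ for all $t\ge0$. Equivalently, it does not increase the expected harm to diseased patients for any non-decreasing harm function. In Model 3, a policy is safe if, for every $t$, the expected number of diseased images with $W>t$ is no larger than under FIFO.

The time-saving metric of Thompson et al. (2023) is $\delta W_D=EW_D-EW_0$. In both stationary models,
$$qEW_++(1-q)EW_-=EW_0 .$$
This follows from Lemma 2 in Model 1, and is the conservation law of Kleinrock (1965) in Model 2. With (1), it gives
$$\delta W_D=-\frac{s-q}{1-q}\,(EW_0-EW_+).\tag{6}$$

Strict priority, marked by a superscript $\infty$, gives the largest mean saving. The **loss** of a policy is the share of that saving which it gives up:
$$\ell=1-\frac{\delta W_D}{\delta W_D^{\infty}}=\frac{EW_+-EW_+^{\infty}}{EW_0-EW_+^{\infty}}.\tag{7}$$
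The **price of safety** $\Pi$ is the infimum of $\ell$ over all safe policies.

## 5 Results and Discussion

### 5.1 The exact safety threshold

**Theorem 1.** *In Model 1, for every $N$ and every $\rho<1$, the head start $b$ is safe if and only if*
$$b\le b_*:=\frac{\beta_*}{N\mu-\lambda}.$$
*For finite $b$, $R(t)\to\varphi(\theta b)$ as $t\to\infty$. Under strict priority, $R(t)\to\infty$.*

*Proof.* In (4), use $P(\tau_{t-u}>u)\le P(\tau_t>u)$. Combining with (3) and (1),
$$R(t)\le1+\int_0^b\theta\varphi'(\theta u)P(\tau_t>u)\,du=E\,\varphi\big(\theta\min(b,\tau_t)\big).$$
Since $\varphi\le1$ on $[0,\beta_*]$, every $b\le b_*$ is safe.

As $t\to\infty$, the probabilities inside the integrals (3) and (4) increase to $1$. By monotone convergence, $R(t)\to\varphi(\theta b)$, with $\varphi(\infty)=\infty$. This limit exceeds $1$ when $b>b_*$. ∎

That strict priority makes the low-priority tail heavier is well known (Abate and Whitt 1997). The content of Theorem 1 is that safety in the limit $t\to\infty$ already implies safety at every deadline.

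### 5.2 The best saving of any safe policy

**Theorem 2.** *In Model 1, let $\ell_*$ be the loss of the head start $b_*$. Then*
$$\Pi\le\ell_*\le z_*\frac{1-q\rho}{1-q}.$$
*If $\rho>q$, then also*
$$\ell_*\ge z_*\frac{(1-q\rho)(\rho-q)}{\rho(1-q)^2},\qquad 
\ell_*-\Pi\le z_*\,\frac{(1-q\rho)(1-\rho)^2}{\rho^2(1-q)^2\big(1-\Lambda z_*^{1/(1-\rho)}\big)}.\tag{8}$$
*In particular, $\Pi\to z_*$ as $\rho\to1$, uniformly in $N$.*

The last denominator is positive because $\rho>q$ gives $z_*^{1/(1-\rho)}<e^{-\beta_*}<1/\Lambda$.

The idea is that any further gain for flagged images lengthens the waits of unflagged images beyond $b_*$. Safety then demands a gain for flagged images beyond $b_*$, which lengthens unflagged waits beyond $2b_*$, and so on. The demand shrinks by a factor $\Lambda$ per step, while the tail available to meet it shrinks by the larger factor $e^{\beta_*}$.

**Lemma 6.** *Let $A_k,B_k,A_k^*,B_k^*,\varepsilon_k$ be non-negative, with $\Lambda^kA_k^*\to0$. Suppose that for every $k\ge1$,*
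$$qA_{k-1}+(1-q)B_k\ge qA^*_{k-1}+(1-q)B^*_k,\tag{9}$$
$$sA_k+(1-s)B_k\le sA^*_k+(1-s)B^*_k+\varepsilon_k.\tag{10}$$
*Then $A_0^*-A_0\le s^{-1}\sum_{k\ge1}\Lambda^k\varepsilon_k$.*

*Proof.* Put $d_k=A_k^*-A_k$. The hypotheses say that
$$qd_{k-1}\le(1-q)(B_k-B_k^*),\qquad (1-s)(B_k-B_k^*)\le sd_k+\varepsilon_k .$$
Hence $d_{k-1}\le\Lambda(d_k+\varepsilon_k/s)$. Iterate, and use $d_n\le A_n^*$. ∎

*Proof of Theorem 2.* Write $b=b_*$. Theorem 1 gives $\Pi\le\ell_*$. By (5) and (7),
$$\ell_*=\theta(1-q\rho)\int_b^\infty h(u)\,du,$$
so both bounds on $\ell_*$ follow from the bounds on $h$.

Now let $\rho>q$ and take any safe policy. Put
$$A_k=E(W_+-kb)^+,\qquad B_k=E(W_--kb)^+ .\tag{11}$$
Let $A_k^*$, $B_k^*$ and $R_*$ be the corresponding quantities under the head start $b$. Lemma 2 with $u=kb$ gives (9). Integrating the safety inequality over $t>kb$ gives (10), with
$$\varepsilon_k=P_w\int_{kb}^\infty e^{-\theta t}\big(1-R_*(t)\big)\,dt\ge0 .$$
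By (3), $A_k^*\le e^{-k\beta_*}/\theta$, so $\Lambda^kA_k^*\to0$.

It remains to bound $\varepsilon_k$. If the probabilities inside (3) and (4) were replaced by $1$, the relative risk would be $\varphi(\beta_*)=1$. In (3) this replacement can only decrease the risk. So for $t\ge b$, by (2),
$$1-R_*(t)\le(1-s)\int_0^b q\theta e^{q\theta u}e^{-(\lambda-q\nu)(t-u)}du\le\frac{(1-s)q\theta}{(1-q)\lambda}\,e^{(1-q)\lambda b}\,e^{-(\lambda-q\nu)t}.$$
Since $\theta+\lambda-q\nu=(1-q)\nu$,
$$\varepsilon_k\le P_w\frac{(1-s)q\theta}{(1-q)^2\lambda\nu}\,e^{(1-q)\lambda b}\,e^{-k(1-q)\nu b}.$$
Apply Lemma 6, using $\Lambda(1-s)q/s=1-q$ and $e^{-(1-q)\nu b}=z_*^{1/(1-\rho)}$:
$$A_0^*-A_0\le\frac{P_w\,\theta z_*}{(1-q)\lambda\nu\big(1-\Lambda z_*^{1/(1-\rho)}\big)} .$$
Dividing by $EW_0-EW_+^\infty=P_w(1-q)\rho/(\theta(1-q\rho))$ proves (8). ∎

### 5.3 General reading times

**Theorem 3.** *In Model 2, with $q$ the flagged share of the workload, $\Pi\to z_*$ as $\rho\uparrow1$. For fixed $\beta>0$ and all $\rho$ close enough to $1$, the head start $\beta/\theta$ is safe if $\beta<\beta_*$ and unsafe if $\beta>\beta_*$.*

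*Proof.* **Safety.** Let $\beta<\beta_*$, so that $\varphi(\beta)<1$. Lemma 4 gives
$$P(W_D>t)\le(\varphi(\beta)+o(1))e^{-\theta t}+Ce^{-at},$$
where the $o(1)$ does not depend on $t$. Choose $t_0$ with $Ce^{-at_0/2}<(1-\varphi(\beta))/2$. By Lemma 3, $R(t)\le1$ for all $t\ge t_0$ once $\rho$ is near $1$.

Each class has $P(W=0)=1-\rho$. So for $t\le t_0$ it suffices that
$$sP(0<W_+\le t)\ge P(0<W_0\le t).$$
The left side is at least $sct$ by Lemma 4. The right side is $O((1-\rho)t)$ by Lemma 3. This proves safety.

**Upper bound on the price.** We have $\theta EW_0\to1$, while $EW_+^\infty=\lambda ES^2/(2(1-q\rho))$ stays bounded. By (7), every policy therefore has
$$\ell=(1+o(1))\,\theta EW_++o(1),$$
with error terms that do not depend on the policy. By Lemma 4, the head start $\beta/\theta$ has loss at most $e^{-(1-q)\beta}+o(1)$. Letting $\beta\uparrow\beta_*$ gives $\limsup\Pi\le z_*$.

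**Lower bound on the price.** Take any safe policy, put $b=\beta_*/\theta$, and define $A_k,B_k$ by (11). Safety and Lemma 3 give
$$\theta\big(sA_k+(1-s)B_k\big)\le e^{-k\beta_*},\qquad k\ge0.\tag{12}$$

For $k\ge1$, consider the images that arrive before time $0$, together with the flagged images that arrive in $(0,b)$. Let $V$ be the workload at time $0$, and let $J$ be the work brought by those flagged images. Then $V$ has the law of $W_0$, $J$ is independent of $V$, and $EJ=q\rho b$.

At time $kb$ these images still hold at least $(V+J-kb)^+$ work. By Little's law weighted by reading time, the unopened ones hold mean work $\rho(qA_{k-1}+(1-q)B_k)$. The image being read holds mean work at most $\lambda ES^2/2$. Jensen's inequality in $J$ and Lemma 3 now give, for each fixed $k$,
$$\theta\big(qA_{k-1}+(1-q)B_k\big)\ge e^{-(k-q)\beta_*}-o(1).\tag{13}$$

Take any sequence of loads tending to $1$, with a safe policy at each. By (12), we can pass to a subsequence along which all $\theta A_k$ and $\theta B_k$ converge. By (12) and (13), the limits satisfy (9) and (10) with
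$$A_k^*=z_*e^{-k\beta_*},\qquad B_k^*=e^{(q-k)\beta_*},\qquad\varepsilon_k=0 .$$
Lemma 6 gives $\lim\theta EW_+\ge z_*$. Hence $\liminf\Pi\ge z_*$.

Finally, if $\beta>\beta_*$, the loss of the head start $\beta/\theta$ is eventually below $\Pi$. That head start is therefore unsafe. ∎

### 5.4 Safety in an unknown clinic

The threshold $b_*$ depends on the traffic. A smaller head start does not require this knowledge.

**Theorem 4.** *In Model 3, the head starts $b(x)=\theta^{-1}\log L(x)$ are safe*

*(a) for all arrival times and staffing, if $\theta\ge\mu$;*

*(b) in the loaded version, if $\theta\ge\mu-\lambda_0$.*

*For a binary device, a head start $b$ is safe for all arrival times and staffing if and only if $b\le\mu^{-1}\log\Lambda$.*

*Proof.* We use pairwise exchanges, in the tradition of Kingman (1962), performed in a particular order. Number the images by arrival time, $a_1<\dots<a_n$, and put $L_i=L(X_i)$. The expected number of diseased images with $W>t$ is
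$$\pi\,E\sum_iL_i\mathbf 1\{W_i>t\}.$$

Start from the FIFO order. For $i=n,n-1,\dots,1$, move image $i$ back, one place at a time, past the newer images with smaller adjusted time. This insertion sort ends in the head-start order. Each step exchanges neighbors $i<j$ with two properties: all images older than $i$ are ahead of both, and
$$L_j>L_ie^{\theta(a_j-a_i)}.\tag{14}$$

Use the clocks of Section 3.3. The exchange does not affect the images ahead of the pair, or the number of members of the pair present at any time. Hence it affects no other image.

Let $E^+(u)$ be the event that $i$ is still present at $a_j$, exactly one member of the pair is completed by time $u$, and that completion occurs at the upper of the pair's two ranks. Define $E^-(u)$ in the same way with the lower rank. Put
$$p(u)=P(E^+(u))-P(E^-(u)),$$
conditionally on $a_i$, the later arrivals, and the outputs of $i$ and the later images. These data determine the exchanges made when $i$ is moved. Note that $p(u)=0$ for $u\le a_j$.

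The exchange changes the conditional expectation of the sum by
$$L_i\,p(a_i+t)-L_j\,p(a_j+t).\tag{15}$$
By (14), this is non-positive if $e^{\theta u}p(u)$ is non-negative and non-decreasing. We check this in each case.

(a) While both members are being read, the two possible first completions have equal rates and the same continuation, so their contributions cancel. Therefore
$$p(u)=\int_{a_j}^u\mu\,P(\text{at time }v\text{ both are present and only the upper is being read})\,G(v,u)\,dv .$$
Here $G(v,u)$ is the probability that the remaining member is still present at $u$, given such a completion at $v$. Its completion rate never exceeds $\mu$. So $e^{\mu u}G(v,u)$ is non-decreasing in $u$, and hence so is $e^{\theta u}p(u)$.

(b) Now $E^-(u)$ is empty. Let $Q$ be the number of images that $i$ finds on arrival. By Mecke's formula for the Poisson stream, $Q$ is independent of the later arrivals and clock rings. Its law $\omega$ satisfies the inequality of Lemma 5.

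Call a newer image ranked ahead of the pair an *overtaker*, and let
$$M(u)=\max_{a_i\le v\le u}\big(\#\text{rings in }(a_i,v]-\#\text{overtakers arriving in }(a_i,v]\big).$$
The number of rings in $(a_i,u]$ that find no image ahead of the pair is $(M(u)-Q)^+$. Thus $E^+(u)=\{M(a_j)\le Q,\ M(u)=Q+1\}$, and for $u\ge a_j$,
$$p(u)=E\big[\omega(M(u)-1)\,\mathbf 1\{M(u)>M(a_j)\}\big].$$
The process $M$ makes unit jumps at rate at most $\mu$. At each jump, the quantity in brackets keeps at least a fraction $\rho_0$ of its value. Hence $p'\ge-\mu(1-\rho_0)p\ge-\theta p$, as required.

For the last claim, sufficiency follows from (a), because $L(+)/L(-)=\Lambda$. For necessity, take one radiologist and two images arriving at times $0$ and $d$, where $\mu^{-1}\log\Lambda<d<b$. They are exchanged only when the first is unflagged and the second is flagged. Then $p(u)=\mu(u-d)e^{-\mu u}$ for $u\ge d$. So (15) has the sign of $t-d-\Lambda e^{-\mu d}t$, which is positive for large $t$. ∎

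### 5.5 Multi-level outputs and several diseases

**Corollary 1.** *In Model 1 with a multi-level device, the head starts $(N\mu-\lambda)^{-1}\log L(x)$ are safe and give $R(t)\to e^{-I}$, where*
$$I=\sum_xP(X=x)\log\frac{P(X=x)}{P(X=x\mid\text{diseased})}.$$
*Every policy has $\limsup_{t\to\infty}R(t)\ge e^{-I}$.*

*Proof.* Apply Theorem 4(b) to the slot model, with reading rate $\nu$ and $\lambda_0=\lambda$, and let $H\to\infty$. The backlog and the cut at $H$ affect only the first and last busy periods. This gives safety in steady state. The two asymptotic claims are proved in Appendix A.4. ∎

The asymptotic claims are a weighted version of the tail optimality of Yu and Scully (2024). What is new is that the tail-optimal rule is also safe at every finite deadline.

**Corollary 2.** *In Model 1, let the joint output of several devices take finitely many values. Let $P_0$ be its law over all images, and $P_1,\dots,P_m$ its laws given each of $m$ diseases. There is a policy that is safe for every disease and strictly lowers every disease's mean wait if and only if $P_0$ is not a convex combination of $P_1,\dots,P_m$.*

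*Proof.* Suppose $P_0=\sum_jw_jP_j$. Then the $w$-weighted average of the diseases' mean waits is $EW$, which no policy changes.

Otherwise, by separation, there is a function $f$ with values in $(0,1)$ such that $s_j=E_{P_j}f>q=E_{P_0}f$ for all $j$. Flag each image with probability $f(X)$, and use the smallest of the $m$ thresholds $b_*$. Theorem 1 gives safety for each disease, and (5) and (6) give strict savings. ∎

### 5.6 Numerical illustration

Thompson et al. (2023) consider prevalence 10%, sensitivity 95% and specificity 89%, so that $q=0.194$. Take one radiologist, a mean reading time of 10 minutes and $\rho=0.8$. The table applies Theorems 1 and 2 to the target disease, and to two hypothetical patient groups that the same device flags less often.

| Fraction flagged, $s$ | $\beta_*$ | Largest safe head start | Price of safety $\Pi$ |
|---|---|---|---|
| 0.95 | 15.44 | 772 min | $3.5\times10^{-6}$ to $4.2\times10^{-6}$ |
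| 0.50 | 3.40 | 170 min | 0.058 to 0.068 |
| 0.30 | 1.23 | 61 min | 0.33 to 0.39 |

For the target disease, safety is almost free. The harm from strict priority is also remote there, since (3) and (4) show that it occurs only at deadlines beyond $b_*$. The constraint matters for poorly detected groups. By Theorem 4, a head start of 43 minutes is safe for the target disease in Model 3, whatever the arrivals and staffing.

As $s\downarrow q$, expanding $\varphi$ gives $1-z_*\sim2(s-q)/q$. Here $s-q=(1-\pi)(\mathrm{Se}+\mathrm{Sp}-1)$. So in heavy traffic the unrestricted saving of a weak device is linear in Youden's index, while its safe saving is quadratic.

## 6 Conclusion

For a binary triage device in an M/M/$N$ reading queue, one equation in the sensitivity and the flagged fraction determines which head starts are safe at all deadlines. Its root also determines the best mean saving of any safe policy in heavy traffic. The latter statement extends to one radiologist with general light-tailed reading times.

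Three questions remain open. At a fixed load, we bound the best safe saving but do not identify the optimal policy exactly. With emergent cases, we give a sufficient head start but not the largest one for a particular clinic. For multi-level devices, we give a safe and tail-optimal rule but not the price of safety.

## Appendix A: Waiting-time calculations

### A.1 Model 1: proof of Lemma 1

Work in the slot model, first with $b<\infty$. Tag an unflagged image arriving at time $0$, or a flagged image arriving at time $b$. In both cases, the images ahead of it are those arriving before $0$ and the flagged ones arriving in $(0,b)$.

Their number $Z(u)$ starts from the stationary law $f_0(n)=(1-\rho)\rho^n$. On $[0,b]$ it is an M/M/1 queue with rates $q\lambda$ and $\nu$. Let $\mathcal G$ be its generator and $f_u=f_0e^{u\mathcal G}$ its law. Define
$$k_u(n)=P\big(Z(u)=n,\text{ and no slot in }(0,u]\text{ finds }Z=0\big),$$
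$$g_r(n)=P(\mathrm{Poisson}(\nu r)\le n),\qquad \Delta g(n)=g(n+1)-g(n).$$
With $b'=\min(b,t)$,
$$P(T_+>t)=\sum_nf_b(n)g_t(n),\qquad P(T_->t)=\sum_nk_{b'}(n)g_{t-b'}(n).$$
Both equal $e^{-\theta t}$ at $b=0$. Put $\psi(u,r)=\sum_nk_u(n)\Delta g_r(n)$.

**Unflagged images.** With $k_u(-1)=0$, the forward equation is
$$\partial_uk_u(n)=q\lambda k_u(n-1)+\nu k_u(n+1)-(q\lambda+\nu)k_u(n).\tag{16}$$
Also $\partial_rg_r(n)=\nu(g_r(n-1)-g_r(n))$, with $g_r(-1)=0$. The terms in $\nu$ cancel, leaving
$$\partial_u\sum_nk_u(n)g_{t-u}(n)=q\lambda\,\psi(u,t-u).\tag{17}$$

**Flagged images.** The law $f_0$ is stationary for $\mathcal G+(1-q)\lambda\Delta$. Hence
$$\partial_u\big(f_0e^{u\mathcal G}g_t\big)=-(1-q)\lambda\,f_0\Delta e^{u\mathcal G}g_t .$$
Two copies of $Z$ started from $n+1$ and $n$ stay one apart until a slot finds the lower copy at $0$, and coincide afterwards. So $f_0\Delta e^{u\mathcal G}g_t=\psi(u,t)$, and
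$$\partial_u\sum_nf_u(n)g_t(n)=-(1-q)\lambda\,\psi(u,t).\tag{18}$$

**Identifying $\psi$.** Let $\kappa_u(n)$ be the probability that the walk of Section 3.1, started at $n$, avoids $-1$ up to time $u$. Its backward equation is
$$\partial_u\kappa_u(n)=q\nu\kappa_u(n-1)+\lambda\kappa_u(n+1)-(\lambda+q\nu)\kappa_u(n),\qquad\kappa_u(-1)=0 .$$
Substitution shows that $(1-\rho)\rho^ne^{-(1-q)\theta u}\kappa_u(n)$ solves (16) with initial value $f_0$. Equation (16) is a bounded linear equation in $\ell^1$, so this solution is $k_u(n)$.

Since $\Delta g_r(n)=e^{-\nu r}(\nu r)^{n+1}/(n+1)!$, we obtain
$$\psi(u,r)=\frac\theta\lambda\,e^{-(1-q)\theta u-\theta r}\,P(\tau_r>u).$$
Integrating (18) and (17) gives (3) and (4). The formulas extend to $b=\infty$, because $f_b$ converges to the stationary law of the flagged queue.

**Means.** Put $h(u)=\sum_nk_u(n)$. Then $\int_0^\infty\psi(u,t)\,dt=h(u)/\nu$, so (18) gives the first part of (5). The second part follows from $ET_+=1/(\nu-q\lambda)$ at $b=\infty$.

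The upper bound on $h$ follows from $\kappa_u\le1$. For $\rho>q$, the lower bound follows from $\kappa_u(n)\ge1-(q/\rho)^{n+1}$. ∎

### A.2 Model 2: proofs of Lemmas 3 and 4

*Proof of Lemma 3.* By the Pollaczek–Khinchine formula, $W_0$ is the total length of a terminating renewal process with step density $\lambda P(S>x)$ (Asmussen 2003). Multiplying this density by $e^{\theta x}$ makes it a probability density. Under the new law,
$$P(W_0>t)=e^{-\theta t}\,\tilde Ee^{-\theta\xi_t},$$
where $\xi_t\ge0$ is the overshoot above $t$.

Lorden's (1970) inequality bounds $\tilde E\xi_t$, for all $t$, by the second moment of a step divided by its mean. This ratio stays bounded as $\rho\to1$. The upper tail bound is immediate, and Jensen's inequality gives the lower one.

The original step density is at most $1/ES$. Hence
$$P(0<W_0\le t)\le(1-\rho)\sum_{n\ge1}\frac{(t/ES)^n}{n!},$$
which is the last claim. ∎

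*Proof of Lemma 4.* Let $b=\beta/\theta$ and tag an image with adjusted time $0$. Let $V$ be the workload at time $0$, and let $J(v)$ be the flagged work arriving in $(v,b)$. Then $J(0)$ is independent of $V$, and $Ee^{\theta J(0)}=e^{q_\theta\beta}$. The bound $P(V>y)\le e^{-\theta y}$ holds for all real $y$, so
$$P(V+J(0)>y)\le e^{-\theta y+q_\theta\beta}.\tag{19}$$
Since $W_-\le V+J(0)$, the first bound follows.

Now let the tagged image be flagged, with $W_+>0$. Call an opening time in $[0,b)$ *clear* if it leaves waiting no image ranked ahead of the tagged one. The end of an idle period is clear, and so is the opening of an image ranked behind the tagged one.

If there is no clear time, the radiologist works throughout $[0,b+W_+)$ on images ranked ahead. Then $b+W_+\le V+J(0)$, and (19) gives the first term of the second bound.

Otherwise, let $\sigma$ be the last clear time and $S_\sigma$ the reading time that begins then. All further images opened before the tagged one are flagged arrivals in $(\sigma,b)$. Thus
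$$W_+\le S_\sigma+J(\sigma)-(b-\sigma).$$
Opening times occur at rate $\lambda$. At each one, the new reading time has its conditional law given the output and is independent of later arrivals. A union bound over all opening times before $b$, followed by Markov's inequality, bounds this case's contribution to $P(W_+>t)$ by
$$\lambda e^{-at}\max_xE[e^{aS}\mid X=x]\int_0^\infty\exp\Big(-u\big(a-\lambda E[e^{aS}-1;X=+]\big)\Big)\,du .$$
Because $q<1$, a small fixed $a>0$ makes this at most $Ce^{-at}$, uniformly in $\rho<1$.

For the last claim, fix $y$ with $P(S\le y\mid X=-)>0$. Consider an unflagged image with $W_-\le b-y$ and $S\le y$. When it is opened, no flagged image is waiting. Suppose exactly one flagged image arrives during its reading, and does so within $t$ of the end. That image ranks ahead of every waiting image, so its wait lies in $(0,t]$.

Distinct unflagged images give distinct flagged images in this way. With $\lambda_\pm=\lambda P(X=\pm)$, comparing rates gives
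$$\lambda_+P(0<W_+\le t)\ge\lambda_-P(W_-\le b-y)\,E\big[\lambda_+\min(t,S)e^{-\lambda_+S};\,S\le y\mid X=-\big].$$
By the first bound, $\liminf P(W_-\le b-y)\ge1-e^{-(1-q)\beta}>0$. Also $\min(t,S)\ge(t/t_0)\min(t_0,S)$ for $t\le t_0$. The claim follows. ∎

### A.3 Model 3: proof of Lemma 5

Put $d(n)=\omega(n)-\rho_0\omega(n-1)$, with $\omega(-1)=0$. Initially $d\ge0$, and each arbitrary arrival shifts $d$ by one place. Between these arrivals, with $\mu_v=\mu N(v)$, the forward equations for $\omega$ give
$$d'(0)=\mu_vd(1)-(\lambda_0-\rho_0\mu_v)d(0),$$
$$d'(1)=(\lambda_0-\rho_0\mu_v)d(0)+\mu_vd(2)-(\lambda_0+\mu_v)d(1),$$
$$d'(n)=\lambda_0d(n-1)+\mu_vd(n+1)-(\lambda_0+\mu_v)d(n),\qquad n\ge2 .$$
Since $\lambda_0-\rho_0\mu_v=\lambda_0(1-N(v))\ge0$, these are the forward equations of a birth–death chain. They preserve non-negativity. ∎

### A.4 Multi-level outputs: the limits in Corollary 1

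**The head-start policy.** Adding a constant to all head starts changes nothing, so first assume that they lie in $[0,B]$. In the slot model, tag an image with output $x$ and adjusted time $0$.

The number $Z$ of images present at time $0$ satisfies $P(Z\ge n)=\rho^n$. The number $Y$ of later arrivals ranked ahead of the tagged image is Poisson with mean $\lambda Eb(X)$, and all of them arrive by time $B$. Let $F(u)$ count the slots in $(0,u]$.

For $u\ge B$, outside the event $\{F(u)-F(B)\le Y\}$, the tagged image is present at $u$ exactly when $Z+Y\ge F(u)$. For any $y>1/\rho$, the exceptional event has probability at most
$$Ey^{\,Y-F(u)+F(B)}=o(e^{-\theta u}).$$
The same bound controls the difference between
$$P(Z+Y\ge F(u))=E\rho^{(F(u)-Y)^+}\quad\text{and}\quad E\rho^{F(u)-Y}=e^{-\theta u+\theta Eb(X)} .$$
Taking $u=t+b(x)$ gives
$$e^{\theta t}P(T>t\mid X=x)\to e^{-\theta(b(x)-Eb(X))}.$$
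This limit is unchanged by shifting $b$. With $b=\theta^{-1}\log L$, averaging over diseased images gives $R(t)\to e^{E\log L(X)}=e^{-I}$.

**Any policy.** Suppose $c=\limsup R(t)<\infty$. Since $L>0$, each function
$$\Gamma_x(u)=e^{\theta u}E[(W-u)^+;X=x]$$
is bounded on $u\ge0$. With $b=\theta^{-1}\log L$,
$$e^{\theta u}E(W+b(X)-u)^+=\sum_xL(x)\,\Gamma_x(u-b(x)).\tag{20}$$
Fixed shifts do not change the long-run averages of bounded functions. The averages of (20) over $u$ therefore agree asymptotically with those of
$$\sum_xL(x)\Gamma_x(u)=e^{\theta u}E(W_D-u)^+,$$
so their upper limit is at most $cP_w/\theta$. For the head-start policy, they converge to $e^{-I}P_w/\theta$. By Lemma 2, that policy minimizes (20) for all large $u$. Hence $c\ge e^{-I}$. ∎
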